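# Statistical Estimation from Dependent Data when the Dependencies Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from a single sample of binary labels that, given their features, form a Markov random field. Existing estimators for this model take the interaction network as an input. We show that with i.i.d. features the network is not needed. The Hamiltonian may be entirely unknown, of any order and at any fixed temperature, provided that each label has bounded influence on it. For logistic regression with $d$ Gaussian features and signal strength $t$, the minimax squared error is
$$\frac dn+\frac1n\exp\Big((1+o(1))\frac{(\log\log n)^2}{2t^2}\Big),$$
and a polynomial-time estimator attains it. For bounded features with an unknown distribution, we determine the exact exponent of the minimax rate, which is a ratio of elliptic integrals. For general classes, including neural networks, we learn the regression function up to a monotone link at the usual metric entropy rate. A single continuous feature that enters linearly removes the link. The proofs condition on all the labels and reveal the features one at a time, which gives martingales with no mixing assumption.

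## 1 Introduction

Classical regression treats the labels $y_1,\dots,y_n\in\{\pm1\}$ as independent given the features $x_1,\dots,x_n$. This fails when the units influence one another. Dagan, Daskalakis, Dikkala, Goel and Kandiros [DDDGK21], building on [DDP19], describe such data as one draw from
$$\Pr[y\mid x]=\frac1{Z(x)}\exp\Big(-H(y)+\sum_{i=1}^n y_if^*(x_i)\Big).\tag{1}$$
Here $f^*$ is the regression function, and the Hamiltonian $H$ carries the dependencies. Logistic regression is the case $H=0$ and $f^*(x)=\theta^{*\top}x$. They ask when, and how fast, $f^*$ can be estimated. They answer this for $H(y)=-\beta y^\top Ay$, where $\beta$ is an unknown bounded scalar and $A$ is a *known* matrix with $\|A\|_\infty=1$.

Knowing $A$ means knowing who influences whom, and with what relative weight. This is rarely available. Ties go unrecorded, their strengths are not measured, and influence need not be pairwise. Nor can a general $A$ be learned first, since it has $\binom n2$ entries and the labels carry $n$ bits. Without it, the pseudo-likelihood used in this line of work cannot be written down. Ignoring $H$ does not help, because ordinary logistic regression is then inconsistent in general.

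In this paper nothing is known about $H$ except a bound on its *influence*:
$$|H(y)-H(y')|\le 2B\quad\text{whenever $y$ and $y'$ differ in one coordinate.}\tag{2}$$
This class has $2^n-1$ free parameters. It contains the Ising models of [DDDGK21], with $B=2|\beta|$. It also allows interactions of every order and unobserved fields at individual nodes. We show that $f^*$ can still be estimated, often at nearly the rate for independent data, and we determine the price of not knowing $H$.

### 1.1 Overview of Results

We begin with linear classes and end with the general result, Theorem 6.

**Assumptions 1 (and notation).** The features are i.i.d. from a distribution $\mathcal D$, and the labels follow (1). The unknown $H$ does not depend on the features, and satisfies (2) for a known $B>0$. We have $\mathcal D(|f^*|\le M)\ge1/2$ for a known $M$. For convenience $n=2m\ge4$ is even, and $\delta\in(0,1/2)$. We fix known constants $0<t_-<t_+$.

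The norm $\|\cdot\|$ is Euclidean for vectors, and is the $L^2(\mathcal D)$ norm for functions. The constants $c,C$, and those hidden in $\lesssim$, may depend on $B,M,t_\pm$ and the other fixed parameters of a statement. They never depend on $n,d,\delta$ or $H$.

**Setting 1 (Gaussian Features).** Make Assumptions 1 with $\mathcal D=\mathcal N(0,I_d)$ and $f^*(x)=\theta^{*\top}x$, where $\|\theta^*\|\in[t_-,t_+]$. Write
$$\xi_n(t)=\exp\Big(\frac{(\log\log n)^2}{2t^2}\Big).$$

**Theorem 1 (Linear Class, Gaussian Features).** *In Setting 1, an estimator computable in $O(nd+n^2)$ operations satisfies, with probability $\ge1-\delta$,*
$$\|\hat\theta-\theta^*\|^2\lesssim\frac{d+\xi_n(\|\theta^*\|)\,(\log n)^C\log(1/\delta)}{n}.$$

For the same features and a known $A$, [DDDGK21, Theorem 4] gives the bound $e^{O(\sqrt{\log n})}\frac dn\big(1+d\|A\|_2^2/\|A\|_F^2\big)$. At fixed signal strength, the bound of Theorem 1 is smaller, although its estimator never sees the network. Once $d\ge n^{c}$, it equals the rate $d/n$ for independent data up to a constant.

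The factor $\xi_n$ is necessary, even for Ising models of degree one at arbitrarily high temperature.

**Theorem 2 (Lower Bound).** *Fix $B,t>0$ and let $\mathcal D=\mathcal N(0,I_d)$. There is a sequence $\Delta_n>0$ with $\Delta_n^2=\xi_n(t)^{1-o(1)}/n$ such that the following holds for large $n$. For every estimator there are*

- *a vector $\theta^*\in\{te_1,(t+\Delta_n)e_1\}$, and*
- *a Hamiltonian $H(y)=-\sum J_{ij}y_iy_j$, summed over a perfect matching, with $0\le J_{ij}\le B$,*

*for which $\|\hat\theta-\theta^*\|\ge\Delta_n/2$ with probability $\ge0.49$.*

The term $d/n$ is already necessary when $H=0$. Hence, for $d\le n$, the minimax squared error in Setting 1 has order $\big(d+\xi_n(t_-)^{1+o(1)}\big)/n$.

Next we allow the feature distribution to be unknown as well.

**Setting 2 (Unknown Feature Distribution).** Make Assumptions 1 with $f^*(x)=\theta^{*\top}x$, $\|\theta^*\|\in[t_-,t_+]$ and $d\ge2$. The unknown $\mathcal D$ satisfies $\mathbb E\,xx^\top\preceq KI$. There is also an $r\in(0,\infty]$ with the following property. For each $r'<r$, every two-dimensional orthogonal projection of $\mathcal D$ has density at least $\kappa(r')>0$ on the centered disc of radius $r'$.

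Isotropic log-concave distributions qualify with an absolute constant $r$. In fixed dimension, any positive continuous density with finite variance qualifies with $r=\infty$.

For $s>0$, put $a=\tanh B$ and $b=\coth s$, and define
$$\gamma(s,B)=\int_a^1\frac{dx}{\sqrt{(x^2-a^2)(b^2-x^2)}}\Bigg/\int_a^b\frac{dx}{\sqrt{(x^2-a^2)(b^2-x^2)}}.\tag{3}$$
This is a continuous function with values in $(0,1)$. It tends to $\gamma(\infty,B):=1$ as $s\to\infty$.

**Theorem 3 (Linear Class, Unknown Distribution).** *In Setting 2, fix $0<\gamma'<\gamma(rt_-,B)$. There is an estimator such that, with probability $\ge1-\delta$,*
$$\|\hat\theta-\theta^*\|^2\lesssim\Big(\frac{d\log n+\log^2n+\log(1/\delta)}{n}\Big)^{\gamma'}.$$

**Theorem 4 (The Exponent Is Exact).** *In Setting 2, suppose $\|x\|\le r<\infty$ almost surely, and fix $\gamma''>\gamma(rt_-,B)$. For large $n$ and every estimator, even one that knows $\mathcal D$, there are $\theta^*$ and $H$ for which $\|\hat\theta-\theta^*\|^2\ge n^{-\gamma''}$ with probability $\ge0.49$.*

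The substitution $x\mapsto1/x$ in (3) gives $\gamma(s,B)+\gamma(B,s)=1$. So for features supported in the ball of radius $r$ in fixed dimension, the minimax error at $rt_-=B$ is $\|\hat\theta-\theta^*\|=n^{-1/4+o(1)}$. For $r=\infty$, Theorem 3 gives $n^{-1/2+o(1)}$.

We turn to general classes. Let $N(\mathcal F,\epsilon)$ be the supremum, over finite sequences of features, of the $\epsilon$-covering number of $\mathcal F$ in the empirical $L^2$ distance. Define
$$\mathcal R_n(\mathcal F,\delta)=\inf_{\epsilon>0}\Big(\epsilon^2+\frac{\log N(\mathcal F,\epsilon)+\log^2n+\log(1/\delta)}{n}\Big).$$
Apart from the term $\log^2n/n$, this is the usual entropy rate for independent data.

**Setting 3 (Partially Linear Classes).** Make Assumptions 1 with $x=(z,x')$ and $f^*(x)=t^*z+g^*(x')$. Here $t^*\in[t_-,t_+]$, and $g^*$ lies in a class $\mathcal F$ of functions bounded by $M$. The unknown $\mathcal D$ satisfies $\mathbb Ez^2\le K$. For every $R$, the conditional density of $z$ given $x'$ is at least $\kappa(R)>0$ on $[-R,R]$.

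**Theorem 5 (Partially Linear Class).** *In Setting 3, fix $0<\gamma'<1$. There is an estimator such that, with probability $\ge1-\delta$,*
$$|\hat t-t^*|^2+\min_{c\in\mathbb R}\|\hat g-g^*-c\|^2\lesssim\mathcal R_n(\mathcal F,\delta)^{\gamma'}.$$

An additive constant cannot be recovered, since it can be moved into $H$.

**Theorem 6 (General Estimation Result).** *Make Assumptions 1 with an arbitrary unknown $\mathcal D$, and let $f^*$ lie in a class $\mathcal F$ of functions bounded by $M$. There is an estimator $\hat f\in\mathcal F$ such that, with probability $\ge1-\delta$,*
$$\inf_{\psi\ \mathrm{nondecreasing}}\|\psi\circ\hat f-f^*\|^2\lesssim\mathcal R_n(\mathcal F,\delta).$$

For spectrally bounded neural networks on bounded inputs, $\log N=O(\epsilon^{-2})$ [BFT17], so $\mathcal R_n=O(n^{-1/2})$. The bound of [DDDGK21, Theorem 5] for this class has no link. It requires $A$, and has order $n^{2/3}/\|A\|_F^2\ge n^{-1/3}$.

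**Remark (Scope).** Unlike [DDDGK21], we do not treat fixed designs or estimate any part of $H$, and our linear results need $\|\theta^*\|$ bounded below. Three of our restrictions cannot simply be dropped.

1. If $H$ could depend on the features, it could absorb any change of $f^*$ of size at most $B$.
2. Take $H=-\sum_iw_iy_i$ with i.i.d. $w_i\in[-B,B]$. The data then have the law of independent data whose regression function is a monotone transform of $f^*$. So the link in Theorem 6 is needed in general.
3. If these $w_i$ may be unbounded, Lemma 4 shows that $\theta^*$ cannot be distinguished from $\alpha\theta^*$ for any $\alpha\in(0,1)$. So some condition like (2) is needed.

### 1.2 Related Work

Pseudo-likelihood estimation from one sample goes back to [Bes74, Cha07]. It was developed for regression in [DDP19, DDDGK21], for sparse regression in [MNH+24], and for higher-order interactions in [DDP20, MB26]. Limit theorems appear in [Deb25]. All of these works know $H$ up to finitely many parameters. In [DDDK21] the interaction matrix is unknown, but it must lie in a class of small metric entropy.

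Inference without the network has been studied for average treatment effects [SAH21] and for means in spatial autoregressions [LL26]. Those targets are population averages. Ours is the structural parameter of (1), for which we know of no earlier consistent estimator under (2) alone.

The special case $H=-\sum_iw_iy_i$ is regression with unobserved heterogeneity. There, tail restrictions are known to identify scale parameters [ER82, HS84], and Ishwaran [Ish96] showed that the parametric rate can fail in related mixtures. Consistency for binary data is studied in [BL97]. To our knowledge, the sharp rates above are new even in this independent case. The hard instances for Theorem 4 have this form, so arbitrary dependence costs no more in the exponent than heterogeneity does.

Several of our tools come from elsewhere.

- Conditioning on the labels is the viewpoint of case-control analysis [PP79] and of model-X inference [CFJL18].
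- Our direction estimator for Gaussian features is due to Brillinger [Bri82], and least squares with an unknown link to Ichimura [Ich93].
- The identity in Lemma 4 is the classical self-decomposability of the logistic law; compare [Car97].
- Moment matching is a standard route to lower bounds [LNS99]. Lemma 7 is a form of the second-moment bound for broken samples [BH05, JWX25].
- Harmonic measure governs the stability of analytic continuation [Ran95], and also sets the minimax exponent in the extrapolation problem of [Ext27].

**Roadmap.** Section 2 defines the estimators and Section 3 outlines the proofs. Appendix A contains the basic martingale lemma. Appendix B proves the general upper bounds, Appendix C the lower bounds, and Appendix D Theorems 1, 3 and 5.

## 2 The Estimation Algorithms

Let $S(h)=(1+\tanh h)/2$, $\bar y_i=(1+y_i)/2$ and $p_0=S(-M-B)/2$. For a positive measure $\nu$ on $[-B,B]$, define the *link*
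$$u_\nu(h)=\int S(h+w)\,\nu(dw).$$
Let $\mathcal U$ be the set of links whose measure has mass in $[p_0/2,1/p_0]$. Let $\mathcal U_0\subset\mathcal U$ be a smallest $1/n$-net in the supremum norm.

**Algorithm 1 (Theorems 3, 5 and 6).** Given a finite set $\mathcal F_0$ of candidates, which may depend on $x_1,\dots,x_m$, output
$$(\hat u,\hat f)\in\arg\min_{u\in\mathcal U_0,\,f\in\mathcal F_0}\ \sum_{i>m}\big(\bar y_i-u(f(x_i))\big)^2.$$
We do not claim that this search is efficient. For Gaussian features we replace it by an explicit test.

**Algorithm 2 (Theorem 1).** Let $\epsilon=(d+\log(1/\delta))/n$. If $\epsilon$ exceeds a small constant $c_0$, output $0$. Otherwise:

1. Let $\hat e$ be the unit vector along $\sum_{i\le m}y_ix_i$, and put $z_i=\hat e^\top x_i$.
2. Let $k\ge4$ be the least even integer with $\tanh(\frac{B+1}2)^{k-2}\le\epsilon$. Put $s=\log k$ and
$$\chi(h)=\operatorname{sech}^2(h)\,\sin\Big(k\arccos\frac{\tanh h}{\tanh s}\Big)\ \text{ for }|h|\le s,\qquad\chi(h)=0\ \text{ otherwise}.\tag{4}$$
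3. Let $\varphi$ be the standard normal density. For each $t\in n^{-1}\mathbb Z\cap[t_-/2,\,t_++1]$, compute
$$T(t)=\frac1m\sum_{i>m}\bar y_i\,\frac{t\,\chi(tz_i)}{\varphi(z_i)},\qquad \Lambda_t=\frac{e^{s^2/(2t^2)}\log(n/\delta)}n.$$
4. Let $\hat t$ be the largest grid point with $T(t)\le\tau(t):=C_0(\epsilon+\sqrt{\Lambda_t}+\Lambda_t)$, where $C_0$ is a large constant. If there is none, let $\hat t=t_-$. Output $\hat\theta=\hat t\hat e$.

## 3 Proof overview

### 3.1 Conditioning on the labels

Pseudo-likelihood uses the law of one label given everything else. We use the law of one *feature* given everything else. Its density with respect to $\mathcal D$ is proportional to $S(y_i(f^*(x)+W_i))$. The Hamiltonian and all other observations enter only through the cavity field $W_i\in[-B,B]$.

Now fix all the labels and reveal the features in order. Each empirical average becomes a martingale plus a compensator. The compensators of all test functions are described by one link $u^*\in\mathcal U$. The sample therefore behaves like independent data with $\Pr[y=1\mid x]=u^*(f^*(x))$. The link is random and need not concentrate at low temperature. We never need it to, and this gives Theorem 6.

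### 3.2 Recovering the scale

An arbitrary link would hide $\|\theta^*\|$, but links in $\mathcal U$ do not. A flatter sigmoid $S(\alpha h)$, with $\alpha<1$, is a mixture of shifts $S(h+w)$. The mixing density is positive on the whole line, with tails of order $1-\alpha$. Condition (2) allows only shifts $|w|\le B$.

To detect the difference, we construct a function $\chi$ whose transform
$$G_\chi(w)=\int\chi(h)S(h+w)\,dh$$
is nonnegative everywhere, tiny on $[-B,B]$, and much larger further out. Testing against $\chi$ accepts the true scale and rejects scales that are noticeably larger.

For bounded features, the best such $\chi$ comes from a conformal map, which produces (3). For Gaussian features, the Chebyshev function (4) of degree $k\approx\log n$ suffices. It uses values $|h|\le\log k\approx\log\log n$. The reciprocal of the Gaussian density at that level is the factor $\xi_n$.

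### 3.3 Lower bounds

Theorem 4 follows by duality, since the maximum principle shows that no $\chi$ does better. For Theorem 2 we hide a random matching, which makes the sample nearly i.i.d. We then choose two laws for the couplings whose moments compensate for a change of scale.

## A Preliminary: the features given the labels

Let $\mathcal A_i$ be the $\sigma$-field generated by all the labels and by $x_1,\dots,x_i$. Assumptions 1 imply
$$\int S\big(\pm(f^*+w)\big)\,d\mathcal D\ge p_0\qquad\text{for }|w|\le B.\tag{5}$$

**Lemma 1.** *There is a function $W_i$ of $x_{-i}$, with values in $[-B,B]$, such that the law of $x_i$ given $(y,x_{-i})$ is proportional to $S\big(y_i(f^*(x)+W_i)\big)\mathcal D(dx)$.*

*Proof.* Define
$$Z_\pm=\sum_{y':\,y_i'=\pm1}\exp\Big(-H(y')+\sum_{j\ne i}y_j'f^*(x_j)\Big),\qquad W_i=\tfrac12\log(Z_+/Z_-).$$
Pairing the terms of the two sums and using (2) gives $|W_i|\le B$. Moreover,
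$$Z(x)=2\sqrt{Z_+Z_-}\,\cosh(f^*(x_i)+W_i).$$
As a function of $x_i$, the probability (1) is proportional to $e^{y_if^*(x_i)}/Z(x)$, and hence to $S(y_i(f^*(x_i)+W_i))$. The features are independent, so Bayes' rule completes the proof. ∎

**Lemma 2 (One link for all tests).** *There is a random link $u^*=u_{\nu^*}$ with the following properties.*

*(a) $u^*\in\mathcal U$ with probability $\ge1-e^{-mp_0/8}$.*

*(b) Let $\phi$ be a bounded function, possibly chosen using $\mathcal A_m$, and let $\ell>0$. With probability $\ge1-2e^{-\ell}$,*
$$\Big|\frac1m\sum_{i>m}\bar y_i\phi(x_i)-\int\phi\cdot(u^*\circ f^*)\,d\mathcal D\Big|\lesssim\|\phi\|\sqrt{\frac\ell n}+\|\phi\|_\infty\frac\ell n.$$

*Proof.* Put $p(w)=\int S(f^*+w)\,d\mathcal D\in[p_0,1]$, and define
$$\nu^*(dw)=\frac1m\sum_{i>m}\bar y_i\,\frac{\Pr[W_i\in dw\mid\mathcal A_{i-1}]}{p(w)}.$$
Since $\mathcal A_{i-1}\subseteq\sigma(y,x_{-i})$, Lemma 1 and the tower property give
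$$\frac1m\sum_{i>m}\mathbb E[\bar y_i\phi(x_i)\mid\mathcal A_{i-1}]=\int\phi\cdot(u^*\circ f^*)\,d\mathcal D.$$
The martingale differences are bounded by $2\|\phi\|_\infty$. By (5), each has conditional variance at most $\|\phi\|^2/p_0$.

Freedman's inequality [Fre75] concerns a martingale with increments bounded by $c$ and total conditional variance at most $V$. It bounds the absolute value by $\sqrt{2V\ell}+c\ell$ with probability $\ge1-2e^{-\ell}$. Applying it conditionally on $\mathcal A_m$ proves (b).

For (a), the mass of $\nu^*$ lies between $\frac1m\sum_{i>m}\bar y_i$ and $1/p_0$. By (2), $\Pr[y_i=1\mid x,y_{-i}]\ge S(f^*(x_i)-B)$. Given $x$, the $\bar y_i$ therefore dominate independent Bernoulli variables with these means. Averaging over $x$, the sum $\sum_{i>m}\bar y_i$ dominates a $\mathrm{Bin}(m,p_0)$ variable. Now apply Chernoff's bound. ∎

We will often write $v=\tanh h$ and $\omega=\tanh w$. In these variables,
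$$S(h+w)=\frac{(1+v)(1+\omega)}{2(1+v\omega)}=S(h)+\frac{(1-v^2)\,\omega}{2(1+v\omega)}.\tag{6}$$

**Lemma 3.** *Links in $\mathcal U$ are uniformly bounded and uniformly Lipschitz. They satisfy $u'\gtrsim1$ on each fixed bounded interval. Moreover, $\log|\mathcal U_0|\lesssim\log^2n$.*

*Proof.* The first claims follow from the same properties of $S$. By (6),
$$u_\nu(h)=\frac{1+v}2\sum_{j\ge0}(-v)^jc_j,\qquad c_j=\int(1+\omega)\omega^j\,d\nu,$$
and $|c_j|\lesssim(\tanh B)^j$. So a link is determined within $1/n$ by $O(\log n)$ bounded coefficients, each given to precision $cn^{-2}$. ∎

## B Proof of the general upper bounds

### B.1 Least squares and Theorem 6

**Proposition 1.** *Under Assumptions 1, with probability $\ge1-\delta$, some $u^*\in\mathcal U$ satisfies*
$$\|\hat u\circ\hat f-u^*\circ f^*\|^2\lesssim\min_{f\in\mathcal F_0}\|f-f^*\|^2+\frac{\log|\mathcal F_0|+\log^2n+\log(1/\delta)}n.$$

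*Proof.* Links are bounded, so the claim is trivial if $\delta<2e^{-mp_0/8}$. Otherwise the link $u^*$ of Lemma 2 lies in $\mathcal U$ with probability $\ge1-\delta/2$. Write
$$P^*=u^*\circ f^*,\qquad \mathcal P=\{u\circ f:u\in\mathcal U_0,\ f\in\mathcal F_0\},\qquad \ell=\log(8|\mathcal P|^2/\delta).$$
Let $\hat L(P)=\frac1m\sum_{i>m}(\bar y_i-P(x_i))^2$. Then
$$\hat L(P)-\hat L(P')=\frac1m\sum_{i>m}(P^2-P'^2)(x_i)-\frac2m\sum_{i>m}\bar y_i(P-P')(x_i).$$
The first sum has i.i.d. terms given $x_1,\dots,x_m$, so Bernstein's inequality applies to it. Lemma 2(b) applies to the second. By a union bound, with probability $\ge1-\delta/2$, all $P,P'\in\mathcal P$ satisfy
$$\Big|\hat L(P)-\hat L(P')-\|P-P^*\|^2+\|P'-P^*\|^2\Big|\lesssim\|P-P'\|\sqrt{\ell/n}+\ell/n.$$

Take $P=\hat u\circ\hat f$, and let $P'$ be the element of $\mathcal P$ closest to $P^*$. Since $\hat L(P)\le\hat L(P')$, the triangle and AM–GM inequalities give
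$$\|P-P^*\|^2\lesssim\|P'-P^*\|^2+\ell/n.$$
Lemma 3 bounds $\ell$, and gives $\|P'-P^*\|\lesssim1/n+\min_{f\in\mathcal F_0}\|f-f^*\|$. ∎

*Proof of Theorem 6.* Choose $\epsilon$ attaining $\mathcal R_n$ within a factor of two. Let $\mathcal F_0$ be a smallest $\epsilon$-net of $\mathcal F$ in the empirical norm $\|\cdot\|_m$ of $x_1,\dots,x_m$. For a class $\mathcal K$ of functions bounded by $2M$, [GKKW02, Theorem 11.2] gives
$$\Pr\big[\exists f\in\mathcal K:\|f\|>2\|f\|_m+\eta\big]\le3N(\mathcal K,c\eta)\,e^{-cm\eta^2/M^2}.$$
Take $\mathcal K=\mathcal F-f^*$ and $\eta=C\sqrt{\mathcal R_n}$. This shows that $\min_{f\in\mathcal F_0}\|f-f^*\|^2\lesssim\mathcal R_n$ with probability $\ge1-\delta/2$. Proposition 1, with $\delta/2$, then gives $\|\hat u\circ\hat f-u^*\circ f^*\|^2\lesssim\mathcal R_n$.

Let $\psi(h)$ be the point of $[-M,M]$ at which $u^*$ is closest to $\hat u(h)$. This function is nondecreasing. Since $(u^*)'\gtrsim1$ on $[-M,M]$, we have $|\psi\circ\hat f-f^*|\lesssim|\hat u\circ\hat f-u^*\circ f^*|$ pointwise. ∎

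### B.2 Links determine the scale

**Lemma 4.** *For $0<\alpha<1$, the function*
$$K_\alpha(w)=\frac{\sin\pi\alpha}{\pi(\cosh2\alpha w+\cos\pi\alpha)}$$
*is a probability density, and*
$$S(\alpha h+w_0)=\int S(h+w)\,K_\alpha(w-w_0/\alpha)\,dw.\tag{7}$$
*Moreover, let $\chi$ be integrable, with $G_\chi\ge0$ on $\mathbb R$ and $G_\chi\ge g_0$ on $[w_1,w_1+1]$, where $w_1\ge0$. Then*
$$\int\chi(h)S(\alpha h+w_0)\,dh\ge c\,\alpha(1-\alpha)\,g_0\,e^{-2w_1-2|w_0|}.\tag{8}$$

*Proof.* We use the classical integral
$$\int_{\mathbb R}\frac{e^{i\xi x}\,dx}{\cosh x+\cos\vartheta}=\frac{2\pi\sinh\vartheta\xi}{\sin\vartheta\,\sinh\pi\xi},\qquad0<\vartheta<\pi.$$
It shows that $K_\alpha$ has Fourier transform $F(\xi/\alpha)/F(\xi)$, where $F(\xi)=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}$ is the transform of the density $S'$. Thus $K_\alpha$ has mass one, and $S'*K_\alpha$ is the derivative of $h\mapsto S(\alpha h)$. Since $K_\alpha$ is even, integrating and shifting gives (7).

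By (7), the left side of (8) equals $\int G_\chi(w)K_\alpha(w-w_0/\alpha)\,dw$. Restrict this integral to $[w_1,w_1+1]$. Then use
$$K_\alpha(w-w_0/\alpha)\ge\frac{\sin\pi\alpha}{2\pi}\,e^{-2|w|-2|w_0|}$$
and $\sin\pi\alpha\ge2\alpha(1-\alpha)$. ∎

**A conformal map.** Fix $s>0$, let $a,b$ be as in (3), and put $E=\mathbb R\setminus(-b,b)$. For a suitable $c_1>0$, the Schwarz–Christoffel map
$$\Phi(\omega)=c_1\int_a^\omega\frac{dx}{\sqrt{(x^2-a^2)(b^2-x^2)}}$$
takes the upper half-plane conformally onto a rectangle $\{0<\operatorname{Re}<L,\ 0<\operatorname{Im}<\pi\}$. It extends to a homeomorphism of the boundaries. The sets $[-a,a]$, $[a,b]$, $E\cup\{\infty\}$ and $[-b,-a]$ go to the left, bottom, right and top sides, respectively. By (3) and symmetry,
$$\max_{[-1,1]}\operatorname{Re}\Phi=\Phi(1)=\gamma(s,B)L.\tag{9}$$

**Lemma 5.** *Fix $s>0$ and $0<\gamma'<\gamma(s,B)$. There is a $w_1>B$ with the following property. For each $\epsilon\in(0,1)$, some $\chi:[-s,s]\to[-1,1]$ satisfies*
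$$G_\chi\ge0\ \text{on }\mathbb R,\qquad G_\chi\le\epsilon\ \text{on }[-B,B],\qquad G_\chi\gtrsim\epsilon^{1-\gamma'}\ \text{on }[w_1,\infty).$$

*Proof.* Let $k=\lceil\log(1/\epsilon)/(2L)\rceil$. The function $\cosh^2(k\Phi)$ is real and nonnegative on $(-b,b)$, and at most $1$ on $[-a,a]$. By Schwarz reflection it extends analytically to $\mathbb C\setminus E$, with modulus at most $e^{2kL}$.

The function $q(\omega)=\omega/(b+\sqrt{b^2-\omega^2})$ is analytic on the same domain. It has modulus below $1$, and increases on $(-b,b)$. Put
$$g(\omega)=\tfrac12\big(q(\omega)-q(-1)\big)\,e^{-2kL}\cosh^2(k\Phi(\omega)).$$
Then $|g|\le1$ and $g(-1)=0$. Also $g\ge0$ on $[-1,1]$, and $g\le\epsilon$ on $[-a,a]$. By (9) we can choose $w_1>B$ with $\Phi(\tanh w_1)\ge\gamma'L$. On $[\tanh w_1,1]$ we then have $g\gtrsim e^{-2kL(1-\gamma')}\gtrsim\epsilon^{1-\gamma'}$.

It remains to write $g(\tanh w)$ as a transform. The function $g$ has continuous, complex conjugate boundary values on the two sides of $E$. Apply Cauchy's formula with the kernel $\frac1{\zeta-\omega}-\frac1\zeta=O(|\zeta|^{-2})$ to get
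$$g(\omega)-g(0)=\frac1\pi\int_E\operatorname{Im}g(x+i0)\,\frac{\omega\,dx}{x(x-\omega)}.$$
Substitute $x=-\coth h$, with $|h|\le s$, and $\omega=\tanh w$. By (6),
$$\frac{\omega\,dx}{x(x-\omega)}=2\big(S(h+w)-S(h)\big)\,dh.$$
Set $\chi(h)=\frac2\pi\operatorname{Im}g(-\coth h+i0)$. Then $g(\tanh w)-G_\chi(w)$ is constant. Both terms vanish as $w\to-\infty$, so they are equal. ∎

**Lemma 6 (Stability of the scale).** *Fix $R>0$ and $0<\gamma'<\gamma(Rt_-,B)$. Let $u_1,u_2$ be links whose masses lie between two positive constants, and let $t_1,t_2\in[t_-,t_+]$. If $\epsilon>0$ and*
$$\int_{-R}^R|u_1(t_1z)-u_2(t_2z)|\,dz\le\epsilon,$$
*then $|t_1-t_2|\lesssim\epsilon^{\gamma'}$.*

*Proof.* We may assume $\epsilon<1$ and $\alpha=t_2/t_1<1$. With $s=Rt_-$, we have $\int_{-s}^s|u_1(h)-u_2(\alpha h)|\,dh\lesssim\epsilon$. Take $\chi$ from Lemma 5. By (8),
$$(1-\alpha)\,\epsilon^{1-\gamma'}\lesssim\int\chi(h)u_2(\alpha h)\,dh\le\int\chi(h)u_1(h)\,dh+C\epsilon\lesssim\epsilon.$$
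The last step uses $G_\chi\le\epsilon$ on $[-B,B]$. ∎

## C Lower bounds

Both proofs use Le Cam's method. We pair each of two parameters $\theta_0,\theta_1$ with a prior on $H$, and show that the resulting laws of the data are within $0.02$ in total variation. Any estimator then errs by at least $\|\theta_0-\theta_1\|/2$ with probability $\ge0.49$ under one of the priors, and hence for some fixed $H$.

### C.1 Proof of Theorem 2

**Lemma 7 (A hidden matching).** *Let $Q$ be a law on pairs with both marginals $P$ and density $1+D$ with respect to $P\otimes P$. Suppose $\sigma^2=\mathbb E_{P\otimes P}D^2<1$. Draw $m$ independent pairs from $Q$, and permute their second components uniformly. The resulting law has chi-squared divergence at most $\sigma^2/(1-\sigma^2)$ from $P^{\otimes2m}$.*

*Proof.* Call the observations $X_i,X'_i$. The likelihood ratio is the average of $\prod_i(1+D(X_i,X'_{\varsigma(i)}))$ over permutations $\varsigma$. Expanding the product, it equals
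$$\sum_{j=0}^m\frac{(m-j)!}{m!}\sum_{|I|=|I'|=j}\operatorname{per}\big(D(X_i,X'_{i'})\big)_{i\in I,\,i'\in I'}.$$
Under $P^{\otimes2m}$, each permanent has mean zero in each of its variables. So distinct pairs $(I,I')$ give orthogonal terms. Each permanent has $L^2$ norm at most $j!\,\sigma^j$. The second moment of the ratio is therefore at most
$$\sum_j\Big(\frac{(m-j)!}{m!}\Big)^2\binom mj^2(j!)^2\sigma^{2j}\le\frac1{1-\sigma^2}.\qquad∎$$

**Step 1: reduction to i.i.d. data.** Only the first coordinate $z$ of each feature matters. Match $\{1,\dots,m\}$ to $\{m+1,\dots,n\}$ uniformly at random. Give each edge an independent coupling $J=\operatorname{artanh}\lambda$, where $\lambda$ has a law $\nu$ on $[0,\lambda_0]$. Here $\lambda_0\le\min(\frac12,\tanh B)$ is a small constant.

Write $v=\tanh tz$ and $v'=\tanh tz'$. The labels on an edge have probabilities
$$\frac{(1+vy)(1+v'y')}4\cdot\frac{1+\lambda yy'}{1+\lambda vv'}.\tag{10}$$
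The second factor is $1+O(\lambda_0)$, so Lemma 7 applies with $\sigma=O(\lambda_0)$. For small $\lambda_0$, the data are thus within $0.005$ in total variation of $n$ independent draws from the one-site marginal $P_{t,\nu}$.

By (10), this marginal satisfies $\mathbb E[y\mid z]=v+\int\Gamma_t(z,\lambda)\,\nu(d\lambda)$, where
$$\Gamma_t(z,\lambda)=(1-v^2)\,\mathbb E_{z'}\frac{\lambda v'}{1+\lambda vv'}=-(1-v^2)\sum_{j\ \mathrm{odd}}\mu_{j+1}\lambda^{j+1}v^j$$
and $\mu_j=\mathbb E\,v'^j$. Note that $\Gamma_t(z,0)=0$ and $|\partial_t\Gamma_t|\lesssim1+|z|$. For even $j$, Jensen's inequality gives $c^j\le\mu_j\le1$.

**Step 2: a polynomial.** Let $k$ be large and even. Put $s=\log k-3\log\log k$, $\rho=\tanh s$ and $q=\tanh(s/2)$. Since $\rho=2q/(1+q^2)$,
$$\operatorname{artanh}(\rho\cos\vartheta)=\operatorname{Re}\log\frac{1+qe^{i\vartheta}}{1-qe^{i\vartheta}}=\sum_{j\ \mathrm{odd}}\frac{2q^j}j\cos j\vartheta.$$
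Let $T_j$ be the Chebyshev polynomials, and define
$$\Pi(v)=\sum_{j<k,\ j\ \mathrm{odd}}\frac{2q^j}j\,T_j(v/\rho)=\sum_ja_jv^j.$$
Then $\sum_j|a_j|\le C^k$. Also $|\Pi|\le2k$ on $[-1,1]$, because $|T_j(v/\rho)|\le T_j(1/\rho)\le q^{-j}$ there. Finally, $q\le\exp(-2e^{-s})$ and $1-q\ge1/k$, so
$$|tz-\Pi(v)|\le2q^k\le2e^{-2\log^3k}\qquad\text{when }|tz|\le s.$$
A Gaussian tail bound for $|tz|>s$ now gives
$$\mathbb E\,(tz-\Pi(v))^2\lesssim k^2e^{-s^2/(2t^2)}.\tag{11}$$

**Step 3: moment matching.** Let $C_1$ be a large integer. Suppose a polynomial $p$ has degree at most $C_1k$ and is bounded by $1$ on $[-\lambda_0,\lambda_0]$. Bernstein's bound on the growth of polynomials gives
$$|p(\lambda_0\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^{C_1k}\le e^{C_1k|\zeta|}\qquad\text{for }\zeta\in\mathbb C.$$
By Cauchy's estimate on $|\zeta|=1/C_1$, the coefficient $p_j$ of $\lambda^j$ satisfies $|p_j|\le e^k(C_1/\lambda_0)^j$.

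The functional $p\mapsto\sum_{j<k,\,j\ \mathrm{odd}}p_{j+1}a_j/\mu_{j+1}$ therefore has norm at most $(CC_1/\lambda_0)^k$, with $C$ independent of $C_1$. By the Hahn–Banach theorem, it is integration against a signed measure $\mathfrak m$ on $[-\lambda_0,\lambda_0]$ with total variation $\|\mathfrak m\|\le(CC_1/\lambda_0)^k$.

The absolute values of the moments of $\mathfrak m$ of order above $C_1k$ sum to at most $2\|\mathfrak m\|\lambda_0^{C_1k}$. This is at most $e^{-k}$ when $C_1$ is large. Only even moments enter $\Gamma_t$, so we may push $\mathfrak m$ forward to $[0,\lambda_0]$ by $\lambda\mapsto|\lambda|$. We obtain
$$\int\Gamma_t(z,\lambda)\,\mathfrak m(d\lambda)=-(1-v^2)\big(\Pi(v)+O(e^{-k})\big).\tag{12}$$

**Step 4: the two hypotheses.** Take $k=2\lfloor c\log n\rfloor$, with $c$ so small that $\|\mathfrak m\|\le n^{1/10}$. Put
$$\Delta^2=\frac{e^{s^2/(2t^2)}}{nk^3}=\frac{\xi_n(t)^{1-o(1)}}n.$$
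Write $\mathfrak m=\mathfrak m_+-\mathfrak m_-$. Let $\nu$ and $\nu'$ be $(\Delta/t)\mathfrak m_-$ and $(\Delta/t)\mathfrak m_+$, each completed to a probability measure by an atom at $0$.

We have $\tanh((t+\Delta)z)=v+\Delta z(1-v^2)+O(\Delta^2z^2)$. By (12), the conditional means of $y$ under $P_{t+\Delta,\nu'}$ and $P_{t,\nu}$ therefore differ by
$$\frac\Delta t(1-v^2)\big(tz-\Pi(v)+O(e^{-k})\big)+O\big(\Delta^2n^{1/10}(1+z^2)\big).$$
Their chi-squared divergence is the expectation of the square of this difference divided by $1-\mathbb E[y\mid z]^2$, with the conditional mean taken under $P_{t,\nu}$. By (10), this denominator is $\gtrsim1-v^2\ge e^{-2t|z|}$. So (11) bounds the divergence by
$$C\Delta^2k^2e^{-s^2/(2t^2)}+C\Delta^4n^{1/5}=o(1/n).$$
The two product laws are thus within $o(1)$ in total variation. By Step 1, the two laws of the data are within $0.01+o(1)$. ∎

### C.2 Proof of Theorem 4

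**Lemma 8.** *Fix $s>0$ and $\gamma_2>\gamma(s,B)$. For small $\epsilon>0$, let $\alpha=1-\epsilon^{\gamma_2}$. There are probability measures $\nu,\nu'$ on $[-B,B]$ with*
$$\sup_{|h|\le s}|u_\nu(h)-u_{\nu'}(\alpha h)|\le\epsilon.$$

*Proof.* Write $\Delta=1-\alpha$ and $\gamma=\gamma(s,B)$. Let $\nu'$ be uniform on $[-B,B]$. By (7),
$$u_{\nu'}(\alpha h)=\int S(h+w)\mu(w)\,dw,$$
where $\mu$ is the density of $U/\alpha+V$ for independent $U\sim\nu'$ and $V\sim K_\alpha$.

Since $K_\alpha(w)\lesssim\Delta/(\Delta^2+\sinh^2\alpha w)$, we have $\mathbb E|V|\lesssim\Delta\log(1/\Delta)$. The mass of $\mu$ outside $[-B,B]$ is at most $\Delta+\mathbb E|V|/B\lesssim\Delta\log(1/\Delta)$. On $[-B,B]$, symmetry gives $\mu\ge\frac\alpha{2B}\Pr[0\le V\le B]\gtrsim1$.

Suppose that no $\nu$ works. The functions $u_\nu$ form a compact convex subset of $C[-s,s]$. By separation, there is a signed measure $\chi$ on $[-s,s]$, of total variation one, such that
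$$G(w)=\int S(h+w)\,\chi(dh)-\max_{|w'|\le B}\int S(h+w')\,\chi(dh)$$
satisfies $\int G\mu\ge\epsilon$. Put $I=\int_{-B}^B|G|$. As $G\le0$ on $[-B,B]$, we get
$$\epsilon+I\lesssim\Delta\log(1/\Delta)\,\sup_{\mathbb R}|G|.\tag{13}$$

We now bound $\sup|G|$ in terms of $I$. Each derivative of $G$ is bounded by a constant depending only on its order. Fix $j$ and consider subintervals of $[-B,B]$ of length $\eta$. Taylor's theorem and the equivalence of norms on polynomials of degree below $j$ give $\sup_{[-B,B]}|G|\lesssim I/\eta+\eta^j$. Optimizing $\eta$,
$$\sup_{[-B,B]}|G|\lesssim I^{j/(j+1)}.$$

By (6), $G$ is an analytic function of $\omega\in\mathbb C\setminus E$. It is bounded on compact subsets, uniformly in $\chi$. Extend $\operatorname{Re}\Phi$ by reflection to the lower half-plane. It is then harmonic off $E\cup[-a,a]$.

For $\gamma L<L'<L$, the set $\{\operatorname{Re}\Phi\le L'\}$ is a compact subset of $\mathbb C\setminus E$. On it, the maximum principle for the subharmonic function $\log|G|$ gives
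$$\log|G|\le\Big(1-\frac{\operatorname{Re}\Phi}{L'}\Big)\log\sup_{|w|\le B}|G|+\frac{\operatorname{Re}\Phi}{L'}\log C.$$
Fix $\gamma_1$ with $\gamma<\gamma_1<\min(\gamma_2,1)$. Take $j$ large and $L'$ close to $L$, and use (9). This gives $\sup_{w\in\mathbb R}|G(w)|\lesssim I^{1-\gamma_1}$. Now (13) implies
$$\Delta\log(1/\Delta)\gtrsim(\epsilon+I)^{\gamma_1}\ge\epsilon^{\gamma_1}.$$
For small $\epsilon$, this contradicts $\Delta=\epsilon^{\gamma_2}$. ∎

*Proof of Theorem 4.* Choose $s>rt_-$ and $\gamma_2$ with $\gamma(s,B)<\gamma_2<\gamma''$. Apply Lemma 8 with $\epsilon=c/\sqrt n$. Let $H=-\sum_iw_iy_i$ with i.i.d. $w_i$. Pair $\theta_0=(t_-/\alpha)e_1$ with $w_i\sim\nu$, and $\theta_1=t_-e_1$ with $w_i\sim\nu'$.

Under both priors the observations are i.i.d. For large $n$, we have $\|\theta_0\|\le t_+$ and $h=\theta_0^\top x\in[-s,s]$. The conditional probabilities of $y=1$ are $u_\nu(h)$ and $u_{\nu'}(\alpha h)$. They are bounded away from $0$ and $1$, and differ by at most $\epsilon$.

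The chi-squared divergence per observation is thus $O(c^2/n)$. For small $c$, the total variation distance is at most $0.02$. Finally, $\|\theta_0-\theta_1\|^2\gtrsim n^{-\gamma_2}$, which exceeds $4n^{-\gamma''}$ for large $n$. ∎

## D Applications

For linear classes we write $\theta^*=t^*e^*$ and $\hat\theta=\hat t\hat e$, with unit vectors $e^*$ and $\hat e$.

### D.1 Linear class with Gaussian features

**Lemma 9.** *For even $k\ge4$ and $s=\log k$, the function (4) satisfies*
$$0\le G_\chi(w)\le\tanh(|w|/2)^{k-2}\ \text{ on }\mathbb R,\qquad G_\chi\gtrsim k^{-2}\ \text{ on }[s,s+1].$$

*Proof.* By continuity, assume $w\ne0$. Let $\rho=\tanh s$. Define $A$ by $\tanh A=\rho\omega$, and put $q=\tanh(A/2)$, so that $\rho\omega=2q/(1+q^2)$.

Substituting $v=\rho\cos\vartheta$ turns $\chi(h)\,dh$ into $\rho\sin k\vartheta\sin\vartheta\,d\vartheta$ on $[0,\pi]$. This measure integrates constants to zero. By (6), $S(h+w)$ equals $-\frac{1-\omega^2}{2\omega(1+v\omega)}$ plus a term free of $v$. Also,
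$$\frac{\sin\vartheta}{1+\rho\omega\cos\vartheta}=(1+q^2)\sum_{j\ge1}(-q)^{j-1}\sin j\vartheta.$$
Since $k$ is even, orthogonality gives
$$G_\chi(w)=\frac\pi2\cdot\frac{q^k}{\sinh^2w}.$$
The first claim follows from $|q|\le\tanh(|w|/2)\le|\sinh w|/2$.

For $w\ge s$, we have $e^{2A}=\frac{1+\rho\omega}{1-\rho\omega}\ge\cosh2s\ge k^2/2$. Hence $q\ge1-2e^{-A}\ge1-3/k$, and $q^k\gtrsim1$. On $[s,s+1]$ we also have $\sinh^2w\lesssim k^2$. ∎

*Proof of Theorem 1.* The claim is trivial if $\epsilon>c_0$. Otherwise, for small $c_0$, each probability of the form $e^{-cn}$ below is at most $\delta/4$. Let $g$ denote a standard normal variable.

**Step 1: the direction.** Put $g_i=e^{*\top}x_i$. By Lemma 1, given $(y,x_{-i})$, the variable $y_ig_i$ has density proportional to $\varphi(g)S(t^*g+w)$ for some $|w|\le B$. By (5), this density is at most $\varphi/p_0$. Gaussian integration by parts shows that its mean is at least $t^*\,\mathbb ES'(t^*g+w)\ge c$. Therefore
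$$\mathbb E[e^{-\lambda y_ig_i}\mid\mathcal A_{i-1}]\le1-c\lambda+C\lambda^2\qquad\text{for }0\le\lambda\le1.$$
By Chernoff's method, $\frac1m\sum_{i\le m}y_ig_i\ge c/2$ except with probability $e^{-c'n}$.

The components of the $x_i$ orthogonal to $e^*$ are independent of $y$. So the orthogonal part of $\frac1m\sum_{i\le m}y_ix_i$ is distributed as $\mathcal N(0,I_{d-1}/m)$. Hence $\|\hat e-e^*\|^2\lesssim\epsilon$ with probability $\ge1-\delta/2$.

Put $t_0=\hat e^\top\theta^*$ and $\eta=\|\theta^*-t_0\hat e\|$. On this event,
$$\eta^2\lesssim\epsilon,\qquad0\le t^*-t_0\lesssim\epsilon,\qquad t_0\ge t_-/2.$$

**Step 2: concentration.** The function $\phi_t(x)=t\chi(t\hat e^\top x)/\varphi(\hat e^\top x)$ is determined by $\mathcal A_m$. It vanishes unless $|\hat e^\top x|\le s/t$. Since $|\chi|\le\operatorname{sech}^2$, both $\|\phi_t\|_\infty$ and $\|\phi_t\|^2$ are $\lesssim e^{s^2/(2t^2)}$.

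Apply Lemma 2 with a union bound over the grid. With probability $\ge1-\delta/2$, we have $u^*\in\mathcal U$, and every grid point satisfies
$$|T(t)-\bar T(t)|\lesssim\sqrt{\Lambda_t}+\Lambda_t,\qquad\text{where}\quad\bar T(t)=\iint\chi(h)\,\mathbb E_g\,S\Big(\frac{t_0}th+\eta g+w\Big)\,dh\,\nu^*(dw).$$

**Step 3: the true scale is accepted.** Let $t_1$ be a grid point in $[t_0,t_0+1/n]$. Since $\int|h\chi(h)|\,dh\lesssim1$, replacing $t_0/t_1$ by $1$ changes $\bar T(t_1)$ by $O(1/n)$. By Lemma 9, the choice of $k$ and Chebyshev's inequality,
$$\bar T(t_1)\lesssim\frac1n+\sup_{|w|\le B}\mathbb E\,G_\chi(w+\eta g)\le\frac1n+\epsilon+\Pr[\eta|g|>1]\lesssim\epsilon.$$
For large $C_0$, this gives $T(t_1)\le\tau(t_1)$. Hence $\hat t\ge t_0\ge t^*-C\epsilon$.

**Step 4: larger scales are rejected.** Suppose $\hat t>t^*$. Apply (8) with $\alpha=t_0/\hat t$, $w_0=w+\eta g$, $w_1=s$ and $g_0=ck^{-2}$. This gives $\bar T(\hat t)\gtrsim(\hat t-t_0)k^{-4}$. On the other hand, $\bar T(\hat t)\lesssim\tau(\hat t)\le\tau(t^*)$, because $\tau$ is decreasing.

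In all cases, therefore, $|\hat t-t^*|\lesssim\min\{1,k^4\tau(t^*)\}$. It follows that
$$\|\hat\theta-\theta^*\|^2\lesssim\epsilon+k^8(\epsilon^2+\Lambda_{t^*}).$$
Finally, $k\lesssim\log(1/\epsilon)\le\log n$. So $k^8\epsilon\lesssim1$ and $s\le\log\log n+C$, which gives $e^{s^2/(2t^{*2})}\lesssim\xi_n(t^*)(\log n)^C$. This proves the bound. The algorithm computes $O(n)$ inner products and $O(n)$ sums of $m$ terms. ∎

### D.2 Linear class with an unknown feature distribution

*Proof of Theorem 3.* Let $\mathcal F_0$ come from a $1/n$-net of $\{t_-\le\|\theta\|\le t_+\}$, so that $\log|\mathcal F_0|\lesssim d\log n$. Put
$$D(x)=\hat u(\hat\theta^\top x)-u^*(\theta^{*\top}x),\qquad\epsilon^2=\frac{d\log n+\log^2n+\log(1/\delta)}n.$$
We may assume $\epsilon<1$. Proposition 1 gives $\|D\|\lesssim\epsilon$ with probability $\ge1-\delta$.

Choose $R<r'<r$ with $\gamma(Rt_-,B)>\gamma'$. Work in a plane containing $\hat e$ and $e^*$, and let $\Omega$ be its centered disc of radius $r'$. By Setting 2, $\int_\Omega|D|\lesssim\epsilon$.

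Let $\zeta$ be a fixed smooth radial probability density with compact support inside $\Omega$. Integration by parts gives
$$\Big\|\int\zeta\,\nabla D\Big\|=\Big\|\int D\,\nabla\zeta\Big\|\lesssim\epsilon.$$
By Lemma 3, $\int\zeta\,\nabla D=\hat c\,\hat e-c^*e^*$ with $\hat c,c^*\gtrsim1$. Hence $\|\hat e-e^*\|\lesssim\epsilon$.

Since $\hat u$ is Lipschitz, we may replace $\hat e$ by $e^*$ on $\Omega$ at a cost of $O(\epsilon)$. Integrating out the orthogonal coordinate gives
$$\int_{-R}^R|\hat u(\hat tz)-u^*(t^*z)|\,dz\lesssim\epsilon.$$
Lemma 6 yields $|\hat t-t^*|\lesssim\epsilon^{\gamma'}$, and so $\|\hat\theta-\theta^*\|^2\lesssim\epsilon^{2\gamma'}$. ∎

### D.3 Partially linear class

*Proof of Theorem 5.* Let $\epsilon^2=\mathcal R_n(\mathcal F,\delta)$. We may assume $\epsilon<1$. Let $\mathcal F_0$ consist of the functions $tz+g(x')$, with $t$ in a $1/n$-net of $[t_-,t_+]$ and $g$ in the net used for Theorem 6. Define
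$$D(z,x')=\hat u(\hat tz+\hat g(x'))-u^*(t^*z+g^*(x')).$$
As in the proof of Theorem 6, $\|D\|\lesssim\epsilon$ with probability $\ge1-\delta$.

Choose $R\ge1+4M/t_-$ with $\gamma(Rt_-,B+M)>\gamma'$, and put $e(x')=\int_{-R}^R|D(z,x')|\,dz$. By Setting 3, $\|e\|\lesssim\epsilon$. In particular, $e(x'_0)\lesssim\epsilon$ for some $x'_0$.

At $x'_0$, both terms of $D$ are links whose measures are supported in $[-B-M,B+M]$. Lemma 6, with $B+M$ in place of $B$, gives $|\hat t-t^*|\lesssim\epsilon^{\gamma'}$. We may therefore replace $\hat t$ by $t^*$ for $|z|\le R$, at a cost of $O(\epsilon^{\gamma'})$.

Put $\hat U(h)=\int_0^1\hat u(t^*z+h)\,dz$, and define $U^*$ from $u^*$ in the same way. Let $c=\hat g(x_0')-g^*(x_0')$. Integrating $D(\cdot,x'_0)$ over the unit interval starting at $(h-g^*(x_0'))/t^*$ gives
$$|\hat U(h+c)-U^*(h)|\lesssim\epsilon^{\gamma'}\qquad\text{for }|h|\le3M.$$
Integrating $D(\cdot,x')$ over $[0,1]$ gives
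$$|\hat U(\hat g(x'))-U^*(g^*(x'))|\lesssim e(x')+\epsilon^{\gamma'}.$$
Take $h=\hat g(x')-c$ in the first bound and combine it with the second. Since $(U^*)'\gtrsim1$ on $[-3M,3M]$,
$$|\hat g(x')-c-g^*(x')|\lesssim e(x')+\epsilon^{\gamma'}.$$
Taking $L^2(\mathcal D)$ norms completes the proof. ∎

## References

[Bes74] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.

[BFT17] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[BH05] Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.

[BL97] S. Butler, T. Louis. Consistency of maximum likelihood estimators in general random effects models for binary data. *Ann. Statist.*, 1997.

[Bri82] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

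[Car97] N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 1997.

[CFJL18] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

[Cha07] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

[DDDGK21] Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel, A. V. Kandiros. Statistical estimation from dependent data. arXiv:2107.09773.

[DDDK21] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[DDP19] C. Daskalakis, N. Dikkala, I. Panageas. Regression from dependent observations. *STOC*, 2019.

[DDP20] C. Daskalakis, N. Dikkala, I. Panageas. Logistic regression with peer-group effects via inference in higher-order Ising models. *AISTATS*, 2020.

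[Deb25] N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

[ER82] C. Elbers, G. Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.*, 1982.

[Ext27] Extrapolation beyond overlap: minimax risk and model sensitivity. arXiv:2612.45279.

[Fre75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[HS84] J. Heckman, B. Singer. A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica*, 1984.

[Ich93] H. Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*, 1993.

[Ish96] H. Ishwaran. Identifiability and rates of estimation for scale parameters in location mixture models. *Ann. Statist.*, 1996.

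[JWX25] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

[LL26] W. Li, R. Lunde. Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

[LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[MB26] J. Miles, S. Bhattacharya. Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082.

[MNH+24] S. Mukherjee, Z. Niu, S. Halder, B. B. Bhattacharya, G. Michailidis. High dimensional logistic regression under network dependence. arXiv:2110.03200.

[PP79] R. Prentice, R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 1979.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

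[SAH21] F. Sävje, P. Aronow, M. Hudgens. Average treatment effects in the presence of unknown interference. *Ann. Statist.*, 2021.
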